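# Beyond Semi-Instruments: Complete Causal Discovery for Typical Analytic Additive Models with Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive model, one can test whether a variable is a semi-instrument if its exogeneity and the causal order are known. We determine what can be learned when nothing about the causal graph is known. Our models have any number of variables, hidden confounders acting through additive errors, and stable feedback. The edge functions are analytic on a strip, with bounded derivatives. We call a model typical if its edge functions have no accidental linear relations and its errors satisfy a faithfulness condition. We prove that this condition holds with probability one after an arbitrarily small random smooth contamination of any error distribution with an exponential moment.

Among typical models, the observed distribution determines every confounded pair. It also determines whether each directed edge is present, apart from an explicit set of edges that can be added or deleted at will. In particular, it determines whether a variable is admissible as an instrument, with no assumption of exogeneity. Given bounds on the edge functions, we obtain a consistent test of admissibility. We also give a necessary and sufficient graphical condition for an intervention to have the same effect in all typical models that fit the distribution.

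## 1 INTRODUCTION

To estimate the effect of $X$ on $Y$ in the presence of a hidden common cause, one usually looks for an instrument $Z$. Whether $Z$ is an instrument is itself a causal question, and we would like the data to answer it. Consider the model

$$X=f(Z)+\epsilon_X,\qquad Y=s(X)+g(Z)+\epsilon_Y, \tag{1}$$

where $Z$ is independent of $(\epsilon_X,\epsilon_Y)$. For any real $a$, the second equation can be rewritten as

$$Y=[s(X)-aX]+[g(Z)+af(Z)]+[\epsilon_Y+a\epsilon_X]. \tag{2}$$

So an instrument, for which $g=0$, looks exactly like a variable for which $g$ is a multiple of $f$. Chu, Scheines and Spirtes (2001) called such variables *semi-instruments* and showed how to distinguish them from the other variables satisfying (1). They then used a prior that gives probability zero to coincidences to pass from semi-instruments to instruments.

Their test assumes that the causal order is known, that there is no feedback, and that $Z$ is exogenous. They observed that checking exogeneity with a further instrument starts an infinite regress. This leaves open the question behind their work: if we exclude coincidences and know nothing about the graph, how much does the distribution of an additive model reveal?

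We give a complete answer for stable additive models with analytic edge functions of bounded slope. Section 3.1 makes the absence of coincidences precise, and calls such models *typical*. Let $N[j]$ consist of $j$ and the variables confounded with $j$. Our main result is the following.

*Among typical models, the distribution determines which pairs are confounded. It determines whether $i$ is a direct cause of $j$, unless $N[u]\subseteq N[j]$ for every ancestor $u$ of $i$, including $i$ itself. The edges in this exceptional case can be present or absent in any combination.*

Edges on feedback loops are covered, and so are *bows*, in which a pair has both a direct effect and a hidden common cause. The exceptional edges never affect whether a variable is admissible as an instrument, so among typical models there is no regress. Apart from those edges, the only ambiguity left in the edge functions is the transformation (2).

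## 2 PRIOR WORK

Pearl (1995) found a testable consequence of instrument validity for discrete treatments. Gunsilius (2021) proved that there is none for continuous treatments without further assumptions. For additive models, Guo et al. (2024) give an independence condition that characterizes validity under completeness and nondegeneracy assumptions, with the roles of $Z$, $X$ and $Y$ given.

Without confounding, nonlinear additive noise models identify acyclic graphs (Peters et al. 2014, Bühlmann et al. 2014). Mooij et al. (2011) treat feedback between two variables. With confounding, acyclic graphs without bows are identifiable in linear non-Gaussian models (Wang and Drton 2023) and in a class of nonlinear models (Ashman et al. 2023).

The closest work on discovery is that of Maeda and Shimizu (2021) and Pham, Maeda and Shimizu (2026), on acyclic additive models with hidden variables. The latter paper gives sufficient conditions for orienting certain bows. Both assume a faithfulness condition for regression residuals. They allow hidden mediators, which we do not. We characterize the whole equivalence class, allow feedback, and prove that our faithfulness condition is generic.

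Tramontano, Drton and Etesami (2024) characterize the identifiable coefficients of a *linear* model with a *known* acyclic graph and general confounding. We take two ideas from them. Our condition (F1) is a nonlinear version of their Assumption 1, and the relation $N[u]\subseteq N[j]$ underlies their notion of a removable ancestor.

Mayer (2024) characterizes when two fixed functions of independent variables remain independent under all changes of the marginals. We instead need one distribution that excludes accidental independence for an infinite-dimensional family of functions at once. Manring and Huang (2026) identify analytic mixtures of independent sources whose densities have kinks. Like them, we use the fact that the functions are smoother than the densities, but our errors may be dependent and have infinitely differentiable densities.

## 3 APPROACH

We first define typical models and show that they are generic. We then describe all graphs of typical models with a given distribution. Finally we apply this description to instruments and interventions.

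### 3.1 TYPICAL ADDITIVE MODELS

A graph $G$ on $V=\{1,\dots,d\}$ has directed edges and a set $B$ of bidirected edges. Directed cycles are allowed, but self-loops are not. We write $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{an}(i)$ for parents, children and ancestors, with $i\in\mathrm{an}(i)$. The set $N[j]$ consists of $j$ and its neighbors in $B$.

Two sets $I,J\subseteq V$ are *separated* if they are disjoint and no edge of $B$ joins them. A random vector $\epsilon$ is *$B$-Markov* if $\epsilon_I$ and $\epsilon_J$ are independent whenever $I$ and $J$ are separated. This holds, for example, if the errors are functions of independent hidden variables, each acting on a clique of $B$.

A real function on $\mathbb R^m$ is *tame* if it extends holomorphically, with bounded gradient, to some tube $\{|\mathrm{Im}\,z|_\infty<\tau\}$. Linear combinations and compositions of tame functions are tame. Examples include trigonometric polynomials and neural networks with tanh or softplus units.

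An *additive model on $G$* is a system

$$X_j=\sum_{i\in \mathrm{pa}(j)}f_{ji}(X_i)+\epsilon_j,\qquad j\in V, \tag{3}$$

in which $\epsilon$ is $B$-Markov, each $f_{ji}$ is tame, and $f_{ji}(0)=0$. We also require it to be *stable*: the matrix with entries $\sup_{\mathbb R}|f_{ji}'|$ has spectral radius less than one. Stability is automatic for acyclic graphs. It ensures that (3) has a unique solution, before and after any intervention.

The *residual map* $R$ has components $R_j(x)=x_j-\sum_i f_{ji}(x_i)$, so that $\epsilon=R(X)$. For a function $\varphi$ on $\mathbb R^d$, let $D(\varphi)$ be the set of coordinates on which it depends.

A model is *typical* if it satisfies two conditions.

1. It is *regular*: for each $i$, the identity function and the functions $f_{ki}$, $k\in\mathrm{ch}(i)$, are linearly independent.

2. Its errors are *faithful*: for all tame $\varphi,\psi$ on $\mathbb R^d$,

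   (F1) $\varphi(\epsilon)$ and $\psi(\epsilon)$ are independent only if $D(\varphi)$ and $D(\psi)$ are separated;

   (F2) $\varphi(\epsilon)$ and $\psi(\epsilon)$ have the same distribution only if $\varphi=\psi$.

Regularity excludes linear edges and the coincidence $g=af$, $a\ne0$, in (1). It holds almost surely if the edge functions are drawn independently from priors that give probability zero to every finite-dimensional space.

Faithfulness needs more justification, because it excludes an infinite-dimensional family of coincidences. We show that a small random perturbation removes all of them.

Fix a smooth, compactly supported probability density $b$ with $b\ge1/2$ on $[0,1]$. Fix a smooth function $w$ that vanishes outside $(0,1)$, is positive on $(0,1/2)$, and satisfies $|w|\le1$ and $w(1-t)=-w(t)$. For $\ell\ge2$, let $a_\ell=2^{-\ell^2}$ and

$$\xi_\ell(t)=\sum_{k=0}^{2^\ell-1}\pm\, w(2^\ell t-k),$$

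with independent fair signs. Take independent copies $\xi^i_\ell$ for each vertex $i$, and $\xi_\ell^{uv},\xi_\ell^{vu}$ for each edge $u\leftrightarrow v$. Let $\theta$ denote all the signs. Then

$$\nu_i=b+\sum_\ell a_\ell\,\xi^i_\ell,\qquad \nu_{uv}=b\otimes b+\sum_\ell a_\ell\,\xi^{uv}_\ell\otimes\xi^{vu}_\ell$$

are smooth probability densities. Given a $B$-Markov law $\mu$ and $0<\rho<1$, define $\mu_\theta$ as follows, using independent coins and draws.

1. Draw $\epsilon$ from $\mu$.
2. For each edge $u\leftrightarrow v$ in a fixed order, with probability $\rho$ replace $(\epsilon_u,\epsilon_v)$ by a draw from $\nu_{uv}$.
3. For each vertex $i$, with probability $\rho$ replace $\epsilon_i$ by a draw from $\nu_i$.

Each replacement touches at most one of any two separated sets, so $\mu_\theta$ is $B$-Markov. It is within $\rho(d+|B|)$ of $\mu$ in total variation. If $\mu$ has a Schwartz density, so does $\mu_\theta$.

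**Theorem 1** *Let $\mu$ be $B$-Markov, with $\int \exp(c|e|)\,d\mu(e)<\infty$ for some $c>0$, and let $0<\rho<1$. Then $\mu_\theta$ is faithful with probability one. Moreover, the faithful laws form a dense $G_\delta$ subset of all $B$-Markov laws in total variation.*

The proofs of all theorems are in the appendix.

### 3.2 THE CORE OF A GRAPH

For each vertex $j$, define

$$S_j=\{u: N[u]\subseteq N[j]\},\qquad T_j=\{i:\mathrm{an}(i)\subseteq S_j\}.$$

Call an edge $i\to j$ *masked* if $i\in T_j$. Its contribution can then be moved into $\epsilon_j$ without violating the $B$-Markov property. The *core* $G^\circ$ is the graph obtained from $G$ by deleting all masked edges. It keeps every bidirected edge, and it has the same sets $T_j$ as $G$ (Lemma 2).

**Theorem 2** *Let $P$ be the distribution of a typical model on $G$.*

*(a) Suppose that an additive model on $G'$, typical or not, has distribution $P$. Then $G'$ has at least as many bidirected edges as $G$. If the numbers are equal, then the bidirected edges are the same and $G'$ contains $G^\circ$.*

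*(b) A graph carries a typical model with distribution $P$ if and only if it is obtained from $G^\circ$ by adding some set, possibly empty, of edges $i\to j$ with $i\in T_j\setminus\{j\}$.*

Thus the core is a complete invariant for typical models. It is also the unique sparsest graph that fits $P$, if we count bidirected edges first and directed edges second.

The key step is Lemma 4, which extends the semi-instrument theorem of Chu et al. to arbitrary graphs. It says that an additive function of the observed variables can be free of an error in only two ways. It can avoid the descendants of that error, or it can combine whole residuals with constant coefficients, as in (2).

### 3.3 INSTRUMENTS AND INTERVENTIONS

We say that $P$ *determines* a feature if all typical models with distribution $P$, on any graph, agree on it.

For $C\subseteq V$ and $y\notin C$, let $A(y,C)$ be the set of vertices with a directed path to $y$ that contains no vertex of $C$. This set includes $y$. A variable $Z$ is *admissible* for $X$ and $Y$ if $\mathrm{an}(Z)$ is separated from $A(Y,\{X\})$. This is the graphical form of exogeneity and exclusion together. The remaining requirement on an instrument, that it be associated with $X$, can be read directly from $P$.

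A superscript $\circ$ indicates that a set is computed in the core. Define

$$Q_j=\{k\in S_j\cap\mathrm{pa}^\circ(j):\ \mathrm{pa}^\circ(k)\subseteq \mathrm{pa}^\circ(j)\cup T_j\}.$$

These are the parents of $j$ to which the transformation (2) applies without changing the core.

**Theorem 3** *Let $P$ be the distribution of a typical model on $G$.*

*(a) $Z$ is admissible for $X$ and $Y$ in $G$ if and only if it is admissible in $G^\circ$. Hence $P$ determines admissibility.*

*(b) For $i\neq j$, $P$ determines $f_{ji}$, taken to be zero when the edge is absent, if and only if $i\notin T_j\cup Q_j\cup\mathrm{pa}^\circ(Q_j)$.*

*(c) For $y\notin C$, $P$ determines the distribution of $X_y$ under every intervention $\mathrm{do}(X_C=c)$ if and only if*

$$C\cap(T_j\cup Q_j)=\emptyset\quad\text{for all } j\in A^\circ(y,C). \tag{4}$$

To obtain a test, fix $K>1$. Let $\mathcal F_K(G')$ be the set of systems of edge functions on $G'$ that are holomorphic on $|\mathrm{Im}\,z|<1/K$, have derivatives bounded there by $K$, and have a stability matrix of spectral radius at most $1-1/K$. For a law whose marginals have characteristic functions $\chi_I$, let

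$$\mathrm{dep}_{G'}=\max_{I,J\text{ separated in }G'}\int\big|\chi_{I\cup J}(t_{I\cup J})-\chi_I(t_I)\chi_J(t_J)\big|\,d\gamma(t),$$

where $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. Given $n$ independent observations, the *core testing algorithm* proceeds as follows.

1. For each graph $G'$, minimize over $\mathcal F_K(G')$ the value of $\mathrm{dep}_{G'}$ at the empirical distribution of the residuals.
2. Keep $G'$ if the minimum is at most $n^{-1/3}$.
3. Among the graphs kept, choose one with the fewest bidirected edges and, subject to that, the fewest directed edges.
4. Accept $Z$ if it is admissible in the chosen graph.

Step 3 follows the sparsest-representation principle of Raskutti and Uhler (2018).

**Theorem 4** *Suppose that the true model is typical and its edge functions lie in $\mathcal F_K(G)$. With probability one, for all sufficiently large $n$ the algorithm chooses $G^\circ$ and decides admissibility correctly for every triple of variables.*

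## 4 EXAMPLES

Start from the instrument graph $Z\to X\to Y$, $X\leftrightarrow Y$. Table 1 applies Theorems 2 and 3 to this graph and to several departures from it. The first six rows include every combination of a direct effect of $Z$ on $Y$ and confounding of $Z$. Different rows have different cores, so typical models from different rows never have the same distribution.

Table 1: What the distribution of a typical model determines

| Edges added | Directed edges of the core | $Z$ admissible | Effect of $X$ on $Y$ determined |
|---|---|---|---|
| none | all | yes | yes |
| $Z\to Y$ | all | no | only up to a linear term |
| $Z\leftrightarrow X$ | $X\to Y$ | yes | yes |
| $Z\leftrightarrow X$, $Z\to Y$ | $X\to Y$, $Z\to Y$ | no | yes |
| $Z\leftrightarrow Y$, possibly $Z\to Y$ | $Z\to X$ | no | no |
| $Z\leftrightarrow X$, $Z\leftrightarrow Y$, possibly $Z\to Y$ | none | no | no |
| $Y\to X$ | all | yes | yes |

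The second and fourth rows show that more confounding can help. Once $Z$ is confounded with $X$, adding $a\epsilon_X$ to $\epsilon_Y$ destroys the independence of $\epsilon_Y$ and $Z$. The transformation (2) is then unavailable.

Two larger classes are also easy to describe. First, a masked edge is always part of a bow. So a graph without bows is its own core, and any two such graphs are distinguishable, with or without feedback.

Second, suppose that $G$ is acyclic and that its parentless vertices have no bidirected edges, as in the framework of Chu et al. Every vertex has a parentless ancestor $u$, and $u\in S_j$ forces $S_j=\{u\}=\{j\}$. Hence $T_j\subseteq\{j\}$ for all $j$. The distribution then determines the entire graph, however many bows it has.

## 5 DISCUSSION AND FUTURE WORK

### 5.1 THE ASSUMPTIONS

Some restriction on competing models is unavoidable, because the graph with all bidirected edges fits every distribution. Theorem 2 offers two restrictions, sparsity and typicality, and both lead to the same core. Our results therefore do not contradict the untestability of exogeneity when all models are allowed.

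Typicality is a real restriction. Linear edges are not regular, and Gaussian errors are not faithful. Theorem 1 shows that such failures of faithfulness disappear under arbitrarily small perturbations. It gives no bound on the sample size needed to detect those perturbations.

Tameness is assumed for the true model and for its competitors. The proof of Theorem 1 uses it in an essential way, by comparing the small metric entropy of analytic functions with the much larger entropy of smooth densities. We have not proved the theorem for edge functions that are merely smooth.

### 5.2 FUTURE WORK

The core testing algorithm searches all graphs and is only shown to be pointwise consistent. We have not implemented it. An efficient search, and error bounds under a quantitative form of faithfulness, remain open. So does the extension to hidden mediators, whose effects generally cannot be absorbed into additive errors.

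## Appendix

**Proof of Theorem 1.**

The proof combines an entropy count in the manner of Kolmogorov and Tikhomirov (1959) with the box argument of Erdős (1964).

*Step 1: countably many families.* Write $I=D(\varphi)$ and $J=D(\psi)$. Distinct constants have distinct laws. So, after exchanging $\varphi$ and $\psi$ if necessary, a violation of faithfulness is of one of three types:

1. $I\cap J\ne\emptyset$, and $\varphi(\epsilon),\psi(\epsilon)$ are independent.
2. $I\cap J=\emptyset$, some $u\in I$ is adjacent in $B$ to some $v\in J$, and $\varphi(\epsilon),\psi(\epsilon)$ are independent.
3. $\varphi(\epsilon)$ and $\psi(\epsilon)$ have the same law, and either $I\not\subseteq J$, or $I=J\neq\emptyset$ and $\varphi>\psi$ somewhere in $(0,1)^d$.

A nonzero analytic function is nonzero on a dense open set. Hence there are a closed dyadic cube $U=\prod_i U_i\subseteq[0,1]^d$ and an integer $K$ with the following properties.

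- Both functions are bounded by $K$ at the origin. They are holomorphic on $|\mathrm{Im}\,z|_\infty<1/K$, with partial derivatives bounded by $K$.
- On $U$, $|\partial_i\varphi|\ge1/K$ for $i\in I$, and $|\partial_j\psi|\ge1/K$ for $j\in J$.
- In type 3 with $I=J$, we have $\min_U\varphi\ge\max_U\psi+1/K$.

Fix the type, $I$, $J$, $U$, $K$ and the signs of these derivatives on $U$. Let $\mathcal K$ be the family of all pairs with these data. There are countably many such families, so it suffices to show that $\mathcal K$ almost surely contains no violation. Constants below may depend on $\mathcal K,\mu,\rho,b,w$, but not on $\ell$ or $\theta$.

*Step 2: slots and boxes.* Take $\ell$ large and put $h=2^{-\ell}$. Each half of each $U_i$ contains $m$ dyadic cells of length $h$, where $m$ is a constant multiple of $2^\ell$. A *slot* is the block of $m$ signs of $\xi^i_\ell$ belonging to one such half.

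For each $i\in I$, take a $\varphi$-slot in the half of $U_i$ toward which $\varphi$ increases. In types 1 and 2, also take a $\psi$-slot for each $j\in J$, using the other half when $j\in I$. In type 2, take the slots for $u$ and $v$ from $\xi_\ell^{uv}$ and $\xi_\ell^{vu}$ instead. There are $r\le2d$ slots. Fix all other signs.

A *box* is a choice of two different sign patterns for each slot. Let $\square$ denote the alternating sum over its $2^r$ corners. For each slot $s$, the two patterns give functions $\xi_\ell$ whose difference $\Delta_s$ is a nonempty sum of terms $\pm2w(2^\ell t-k)$.

For 1-Lipschitz functions $\alpha,\beta:\mathbb R\to[0,1]$, define

$$\Gamma(\theta)=\begin{cases}E_\theta[\alpha(\varphi)\beta(\psi)]-E_\theta[\alpha(\varphi)]\,E_\theta[\beta(\psi)]&\text{in types 1 and 2},\\ E_\theta[\alpha(\varphi)]-E_\theta[\alpha(\psi)]&\text{in type 3}.\end{cases}$$

We claim that, for large $\ell$, every pair in $\mathcal K$ and every box admit $\alpha,\beta$ such that

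$$|\square\Gamma|\ge2^{-3d\ell^2}. \tag{5}$$

*Step 3: choice of $\alpha$ and $\beta$.* For the $\varphi$-slot $s$ on coordinate $i$, let $t_i$ be the endpoint of the support of $\Delta_s$ that is furthest in the direction in which $\varphi$ increases. If $x\in\prod_{i\in I}U_i$ lies beyond $t$ in no coordinate, then

$$K^{-1}|t-x|_1\le\varphi(t)-\varphi(x)\le K|t-x|_1 .$$

Put $\alpha(y)=\min\{1,(y-\varphi(t)+h/(2K))_+\}$. For such $x$, $\alpha(\varphi(x))$ vanishes unless $|t-x|_1<h/2$. In that region each $\Delta_s$ has constant sign. Also $\alpha(\varphi(x))\ge h/(4K)$ when $|t-x|_1\le h/(4K^2)$. Therefore

$$\kappa_\varphi:=\Big|\int\alpha(\varphi(x))\prod_{\varphi\text{-slots}}\Delta_s\;dx_I\Big|\ge c\,h^{d+1}$$

for a constant $c>0$. In types 1 and 2, define $\beta$ and $\kappa_\psi\ge ch^{d+1}$ in the same way from the $\psi$-slots.

*Step 4: proof of (5).* Expand each expectation according to the outcomes of the coins, and split each $\nu$ into its slot terms and a fixed remainder. A term of $\Gamma$ survives $\square$ only if it involves every slot.

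In type 1, each term of a single expectation involves at most one slot per coordinate. A coordinate in $I\cap J$ has two slots, so $\square E_\theta[\alpha(\varphi)\beta(\psi)]=0$. A term of the product of expectations has at most $|I|+|J|=r$ slot factors. A surviving term therefore uses every slot exactly once, and $\square$ replaces each slot factor by its $\Delta_s$. If the factor containing $\varphi$ receives a $\psi$-slot, that coordinate falls short of $t_i$ by at least $h$, and the term vanishes. Only one term remains, and

$$|\square\Gamma|=(\rho a_\ell)^r\kappa_\varphi\kappa_\psi .$$

In type 2, each $\xi_\ell$ has integral zero. Since neither $\varphi$ nor $\psi$ depends on both $u$ and $v$, the product of expectations does not depend on the slots for $u$ and $v$, and $\square$ removes it. In the joint expectation, those slots contribute only when $(\epsilon_u,\epsilon_v)$ is drawn from $\nu_{uv}$ and neither coordinate is replaced later. This event has probability $p\ge\rho(1-\rho)^{2d}$. Every other coordinate in $I\cup J$ must be drawn from its $\nu_i$. Thus

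$$|\square\Gamma|=p\,a_\ell(\rho a_\ell)^{r-2}\kappa_\varphi\kappa_\psi .$$

In type 3, $|\square E_\theta[\alpha(\varphi)]|=(\rho a_\ell)^r\kappa_\varphi$. We also have $\square E_\theta[\alpha(\psi)]=0$. Indeed, either $\psi$ ignores a coordinate in $I$, or $I=J$ and $\alpha(\psi)=0$ on $U$.

In each type $|\square\Gamma|\ge c'a_\ell^{2d}h^{2d+2}$, which gives (5).

*Step 5: counting.* Put $\eta=2^{-4d\ell^2}$ and $L=\ell^3$. For large $\ell$, the exponential moment gives $\mu_\theta(|e|_\infty>L)\le\eta$ for all $\theta$.

Cover $[-L,L]^d$ by $O(L^d)$ cubes of side $1/K$. By Cauchy's estimates, on each cube our functions are within $\eta/4$ of their Taylor polynomials of degree $O(\log(L/\eta))$. Rounding the coefficients shows that $\mathcal K$ contains an $\eta$-net for the supremum norm on $[-L,L]^d$ whose size $N$ satisfies

$$\log N=O\big(L^d\log^{d+1}(L/\eta)\big).$$

This is polynomial in $\ell$.

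For each pair in the net, let $\mathcal E$ be the closed set of $\theta$ for which $|\Gamma(\theta)|\le8\eta$ for all $\alpha,\beta$. If $\mathcal K$ contains a violation under $\mu_\theta$, then $\theta$ lies in one of these $N$ sets. By (5), for large $\ell$ none of them contains all the corners of a box.

Suppose that a fraction $q$ of the slot patterns lies in $\mathcal E$. Choose two independent uniform patterns for each slot. By $r$ applications of the Cauchy–Schwarz inequality, all $2^r$ corners lie in $\mathcal E$ with probability at least $q^{2^r}$. This can happen only if the two patterns coincide in some slot, so $q^{2^r}\le r2^{-m}$.

Averaging over the fixed signs, the probability of a violation in $\mathcal K$ is at most $N(r2^{-m})^{2^{-r}}$. This tends to zero as $\ell\to\infty$, which proves the first assertion.

*Step 6: the $G_\delta$ assertion.* Each family $\mathcal K$ is compact for locally uniform convergence, by Montel's theorem. Independence and equality in law are preserved by weak limits. So the laws admitting a violation in $\mathcal K$ form a closed set in total variation, and the faithful laws form a $G_\delta$.

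For density, start from any $B$-Markov law and replace each coordinate by zero when its absolute value exceeds a large constant. This preserves the $B$-Markov property and changes the law little. Now apply the first assertion with $\rho$ small. ∎

The remaining proofs use four lemmas.

**Lemma 1** *The residual map of a stable system is a bijection with tame inverse. If $T$ is closed under taking parents and $x=R^{-1}(e)$, then $x_T$ depends only on $e_T$.*

*Proof.* Write $R(x)=x-F(x)$. By stability, the matrix $(\sup|f'_{ji}|)$ has norm less than one for some weighted maximum norm. By Cauchy's estimates, $F$ is a contraction, with some constant $q<1$, on a sufficiently thin tube $\|\mathrm{Im}\,z\|\le\tau$. Since $F$ is real on real points, $\|\mathrm{Im}\,F(z)\|\le q\|\mathrm{Im}\,z\|$.

For $\|\mathrm{Im}\,e\|<(1-q)\tau$, the map $z\mapsto e+F(z)$ therefore sends the tube into itself. Its iterates converge to a unique fixed point, which is holomorphic and Lipschitz in $e$, and real for real $e$. The subsystem on $T$ is also stable, which gives the last assertion. ∎

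Deleting edges preserves both stability and regularity. Write $S(I)=\bigcup_{j\in I}S_j$. Note that $k\in S_j$ implies $S_k\subseteq S_j$ and $T_k\subseteq T_j$. Also, $T_j$ is the largest subset of $S_j$ that is closed under taking parents.

**Lemma 2** *(a) If $I$ and $J$ are separated, so are $S(I)$ and $S(J)$. (b) The sets $T_j$ are the same in $G$, in $G^\circ$, and in any graph obtained from $G^\circ$ by adding edges $i\to j$ with $i\in T_j$.*

*Proof.* (a) Let $u\in S_j$, $v\in S_k$ and $v\in N[u]$. Then $v\in N[j]$, so $j\in N[v]\subseteq N[k]$.

(b) Deleting edges cannot shrink $T_j$. If $i\notin T_j$ in $G$, take a shortest directed path to $i$ from a vertex $u\notin S_j$. Every later vertex $k$ on this path lies in $S_j$, so $u\notin S_k$. Hence no edge of the path is masked, and $i\notin T_j$ in $G^\circ$.

Now add an edge $i\to j$ with $i\in T_j$. If $j\in T_k$, then $i\in T_j\subseteq T_k$. So each $T_k$ remains closed under taking parents, and is unchanged. ∎

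**Lemma 3** *Let $R,R'$ be residual maps of stable systems, and let $\Phi=R'\circ R^{-1}$. Suppose that $D(\Phi_j)\subseteq S_j$ for every $j$. If $\epsilon$ is $B$-Markov and faithful, then so is $\Phi(\epsilon)$.*

*Proof.* The Markov property follows from Lemma 2(a). Condition (F2) is preserved because $\Phi$ is a tame bijection.

The matrices whose $(j,u)$ entry vanishes for $u\notin S_j$ form an algebra containing the identity. This algebra contains the Jacobian of $\Phi$, and hence its inverse. So $D((\Phi^{-1})_j)\subseteq S_j$, and $D(\varphi)\subseteq S(D(\varphi\circ\Phi))$ for every $\varphi$. Condition (F1) now follows from Lemma 2(a). ∎

Below, a function of $x$ is also regarded as a function of $e=R(x)$.

**Lemma 4** *Consider a regular model. Let $S\subseteq V$ and $T=\{i:\mathrm{an}(i)\subseteq S\}$.*

*(a) $x_i$ depends only on $e_S$ if and only if $i\in T$. In particular, $x_i$ depends on $e_u$ exactly when $u\in\mathrm{an}(i)$.*

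*(b) Suppose that a tame function $\delta(x)=\sum_i\delta_i(x_i)$ depends only on $e_S$. Then there are constants $\lambda_k$, $k\notin T$, with $\lambda_k=0$ for $k\notin S$, such that*

$$\delta_i'=\lambda_i-\sum_{k\in\mathrm{ch}(i)}\lambda_kf_{ki}'\qquad\text{for all } i\notin T. \tag{6}$$

*Hence $\delta-\sum_{k\notin T}\lambda_kR_k$ is a function of $x_T$.*

*Proof.* Let $T^*$ be the set of $i$ for which $x_i$ depends only on $e_S$, and let $M=V\setminus T^*$. By Lemma 1, $T\subseteq T^*$.

Take $\delta$ as in (b) and write $\delta=\Psi\circ R$. Let $\lambda(x)$ and $H(x)$ be the gradient and Hessian of $\Psi$ at $R(x)$, and let $\mathbf J$ be the Jacobian of $R$. All mixed second derivatives of $\delta$ and of $R$ vanish. So by the chain rule $\mathbf J^\top H\mathbf J$ is diagonal, say with entries $c_i(x)$.

For $u\notin S$, column $u$ of $H$ is zero. Since $\mathbf J^\top H=\mathrm{diag}(c)\,\mathbf J^{-1}$, this gives

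$$c_i\,\frac{\partial x_i}{\partial e_u}=0\qquad\text{for all } i\in V,\ u\notin S.$$

If $i\in M$, one of these derivatives is a nonzero analytic function, so $c_i\equiv0$. Column $i$ of $H\mathbf J$ is then zero. That column is $\partial\lambda/\partial x_i$. Thus $\lambda$ depends only on $x_{T^*}$.

For $i\in M$, the chain rule gives the identity in (6), with coefficients that may depend on $x_{T^*}$ but not on $x_i$. By regularity, $1$ and the $f'_{ki}$ are linearly independent, so $\delta_i$ determines these coefficients. Hence $\lambda_k$ is constant for $k\in\{i\}\cup\mathrm{ch}(i)$, and is zero if $\delta_i$ is constant.

Apply this to $\delta=x_t$ for each $t\in T^*$. It shows that the rows of $\mathbf J^{-1}$ indexed by $T^*$ are supported on the columns $(S\cap T^*)\setminus\mathrm{ch}(M)$. These $|T^*|$ rows are linearly independent. So $T^*\subseteq S$, and no vertex of $T^*$ has a parent in $M$. Therefore $T^*=T$, which proves both parts. ∎

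**Proof of Theorem 2.**

(a) Let $R'$ and $B'$ belong to the competing model, and put $D_j=D(R'_j\circ R^{-1})$. The Jacobian of $R'\circ R^{-1}$ is invertible. So there is a permutation $\pi$ with $\pi(j)\in D_j$ for all $j$.

If $j\ne k$ are not adjacent in $B'$, then $R_j'(X)$ and $R'_k(X)$ are independent. By (F1), $D_j$ and $D_k$ are separated in $B$. In particular, $\pi(j)$ and $\pi(k)$ are not adjacent in $B$. Hence $|B'|\ge|B|$.

Suppose that $|B'|=|B|$. Then $\pi$ is an isomorphism from $B'$ to $B$. Let $u\in D_j$ and $\pi(k)\in N[u]$. The sets $D_j$ and $D_k$ are not separated, so $k$ equals $j$ or is adjacent to $j$ in $B'$. It follows that $\pi(k)\in N[\pi(j)]$. Thus $D_j\subseteq S_{\pi(j)}$.

Apply Lemma 4 with $\delta=R_j'$ and $S=S_{\pi(j)}$. If $j\in T$, then $j\in S$. If $j\notin T$, then (6) at $i=j$ has left side $1$. Regularity gives $\lambda_j=1$, so again $j\in S$.

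We have shown that $N[j]\subseteq N[\pi(j)]$ for every $j$. Summing cardinalities over $j$ shows that all these inclusions are equalities. Consequently

$$\pi(k)\in N[\pi(j)]\iff\pi(k)\in N[j]\iff j\in N[\pi(k)]\iff j\in N[k].$$

So $B'=B$, and

$$D(R_j'\circ R^{-1})\subseteq S_j\qquad\text{for all }j. \tag{7}$$

Finally, let $i\to j$ be an edge of $G^\circ$. Then $i\notin T_j$, so $j\notin T_j$ and $\lambda_j=1$. By regularity, the right side of (6) at $i$ is not zero. Hence $R'_j$ depends on $x_i$, and $i\to j$ is an edge of $G'$.

(b) Suppose that the model on $G'$ is also typical. Applying (a) in both directions gives $B'=B$, and shows that each graph contains the core of the other. Adding edges can only shrink $T_j$, so by Lemma 2(b) the sets $T_j$ are the same in $G$ and $G'$. An edge $i\to j$ with $i\notin T_j$ therefore belongs to both graphs or to neither. So $G'$ has the stated form.

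Conversely, let $G'$ have that form. Keep the original functions on the edges of $G^\circ$. On the added edges, choose tame functions one at a time so as to preserve regularity, and scale them down to preserve stability. Let $R'$ be the resulting residual map, and take $R'(X)$ as the errors.

Each $R_j'-R_j$ is a function of $x_{T_j}$, and hence of $e_{T_j}$, where $T_j\subseteq S_j$. By Lemma 3, this is a typical model on $G'$. Its distribution is $P$. ∎

**Proof of Theorem 3.**

(a) Deleting edges preserves admissibility. For the converse, take a directed path in $G$ from $u$ to $Z$. If it has no masked edge, then $u\in\mathrm{an}^\circ(Z)$. Otherwise let $i\to v$ be its last masked edge. Then $v\in\mathrm{an}^\circ(Z)$ and $u\in\mathrm{an}(i)\subseteq S_v$. So $\mathrm{an}(Z)\subseteq S(\mathrm{an}^\circ(Z))$.

The same argument for paths avoiding $X$ gives $A(Y,\{X\})\subseteq S(A^\circ(Y,\{X\}))$. Now use Lemma 2(a).

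For (b) and (c), let $R$ and $\epsilon$ belong to the typical model on $G^\circ$ constructed in the proof of Theorem 2(b).

*The form of every competitor.* Let $R'$ belong to any typical model with distribution $P$. By (7), Lemma 4 applies to $\delta=R'_j$ with $S=S_j$.

Suppose that $i\notin T_j\cup\mathrm{pa}^\circ(j)$. By Theorem 2(b), the left side of (6) is $0$ if $i\ne j$, and it is $1$ if $i=j$. So $\lambda_k=0$ for all $k\in\mathrm{ch}^\circ(i)$, and $\lambda_i$ is $0$ or $1$ respectively. It follows that $\lambda_k=0$ unless $k=j$ or $k\in Q_j$. When $j\in T_j$, the residual $R_j$ is itself a function of $x_{T_j}$. In all cases,

$$R_j'=R_j+\sum_{k\in Q_j}\lambda_kR_k+(\text{a function of }x_{T_j}). \tag{8}$$

*Some competitors.* Given $j$ and $i\in(T_j\cup Q_j)\setminus\{j\}$, define $\delta$ as follows.

- If $i\in T_j$, let $\delta=g(x_i)$. Here $g$ is tame, $g(0)=0$, and $g$ is outside the span of the identity and the functions $f_{ki}$.
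- If $i\in Q_j$, let $\delta=x_i-\sum_{v\in\mathrm{pa}^\circ(i)\setminus T_j}f_{iv}(x_v)$. This is $e_i$ plus a function of $e_{T_j}$.

In both cases $\delta$ depends on $e_i$, and depends only on $e_{S_j}$. Replace $R_j$ by $R_j+t\delta$. For small $t\ne0$, the new system is stable. It is also regular. In the first case we have added a linearly independent edge function. In the second we have only added multiples of members of a linearly independent family to other members. By Lemma 3, we obtain a typical model $M_t$ with distribution $P$.

(b) If $i\notin T_j\cup Q_j\cup\mathrm{pa}^\circ(Q_j)$, then (8) shows that $R'_j-R_j$ does not involve $x_i$. Otherwise one of the models $M_t$ changes $f_{ji}$.

(c) Couple all models by giving the model with residual map $R'$ the errors $R'(X)$. Let $x^0$ be the solution of the model on $G^\circ$ under $\mathrm{do}(X_C=c)$. Then $R(x^0)$ agrees with $\epsilon$ outside $C$.

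Assume (4). Put $A=A^\circ(y,C)$ and $W=\bigcup_{j\in A}T_j$. In every competing graph, $W$ is closed under taking parents and is disjoint from $C$. So $x^0_W=X_W$, and $R_j'(x^0)=R'_j(X)$ for $j\in W$. By (8) and (4), the same equality holds for $j\in A$.

In the competing graph, all parents of $A\cup W$ lie in $A\cup W\cup C$. By uniqueness of solutions, the competing model gives $X_y$ the same value $x^0_y$ under the intervention.

Now suppose that $i\in C\cap(T_j\cup Q_j)$ for some $j\in A$. Let $x^t$ be the solution of the corresponding model $M_t$ under the intervention. It solves the intervened system on $G^\circ$ with $\epsilon_j$ replaced by $\epsilon_j+t(\delta(X)-\delta(x^t))$. Therefore

$$\frac{d x_y^t}{dt}\Big|_{t=0}=\frac{\partial x^0_y}{\partial \epsilon_j}\,\big(\delta(X)-\delta(x^0)\big).$$

Both factors are analytic in $(c,\epsilon)$. The first is not identically zero, by Lemma 4(a) applied to $G^\circ$ with the edges into $C$ deleted. The second is not identically zero, because $\delta(X)$ depends on $\epsilon_i$ and $x^0$ does not.

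So for some $c$ and some small $t\neq0$, $x^t_y$ and $x^0_y$ are different tame functions of $\epsilon$. By (F2), their distributions differ. ∎

**Proof of Theorem 4.**

The edge functions of the model on $G^\circ$ constructed above lie in $\mathcal F_K(G^\circ)$. At these functions, the statistic is bounded by a fixed finite sum of terms $\int|\hat\chi_I-\chi_I|\,d\gamma$, where $\hat\chi_I$ is an empirical characteristic function. Each term has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one observation changes. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely $G^\circ$ is kept for all large $n$.

Almost surely, the empirical distribution also converges weakly to $P$. Suppose that this holds and that a graph $G'$ is kept infinitely often. The set $\mathcal F_K(G')$ is compact for locally uniform convergence. This follows from Montel's theorem and from the monotonicity and continuity of the spectral radius on nonnegative matrices.

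Along a subsequence, the minimizing residual maps therefore converge to some $R'$ from $\mathcal F_K(G')$. The empirical laws of the residuals converge weakly to the law of $R'(X)$. Since $\mathrm{dep}_{G'}$ is weakly continuous, it vanishes at that law. So $G'$ carries an additive model with distribution $P$.

There are finitely many graphs. Hence eventually $G^\circ$ is kept, and every graph kept fits $P$. By Theorem 2(a), the algorithm then chooses $G^\circ$. By Theorem 3(a), its decisions are correct. ∎
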